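# The Price of the Maximum Margin for Averaging Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An averaging classifier can be chosen for its margin or for the entropy of its weights. We determine how much margin should be exchanged for entropy. Suppose that $n$ hypotheses admit an average with margin $\gamma$, and that a learner with $m$ examples insists on a fraction $1-\eta$ of the largest training margin. Its best possible worst-case error is then of order

$$\frac{\ln n}{\gamma^2 m}\,\ln\min\Big\{\frac1\eta,\ \frac{\gamma^2m}{\ln n},\ n\Big\}.$$

The lower bound applies to *every* average with the required margin, and the average of maximum entropy matches it. For general priors, we show that the logarithm in the PAC-Bayes margin bound can be replaced, for minimum relative entropy classifiers, by the logarithm of the elasticity of relative entropy with respect to margin. In particular, the average that minimizes the complexity term of that bound pays no logarithm.

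## 1. Introduction

Margin bounds are the standard explanation for the accuracy of weighted votes. The bound of Schapire, Freund, Bartlett and Lee [22] improves as the training margin grows, so it recommends the largest margin available. The experiments of Breiman [4] and of Grove and Schuurmans [9] found that following this advice can hurt.

Langford, Seeger and Megiddo [15] responded with a bound that also rewards weights close to a prior. They proposed pursuing margin and entropy together, and named the corresponding algorithm *Minimum Relative Entropy Classification* (MREC). Given a target margin, MREC returns the average closest to the prior that attains it. As the target grows, MREC traces a path that ends at a maximum margin classifier.

Where on this path should one stop? Existing bounds say little about the end of the path. Over a finite hypothesis space, the best bound in terms of the margin [17] is essentially the same at 99% of the maximum margin as at 100%. It contains a logarithm of the sample size, which is needed for *some* large margin average [7, 8]. This does not say which averages pay the logarithm, or whether a learner seeking a large margin can avoid them.

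We show that the final fraction of the margin forces the logarithm. On suitable problems, every average within a factor $1-\eta$ of the maximum margin loses a factor $\ln(1/\eta)$ in error, up to a ceiling that we identify. MREC never loses more than this in the worst case. Giving up any fixed percentage of the margin for entropy therefore yields the optimal rate.

We proceed in four steps:

1. The setting, and the results with which ours should be compared.
2. The tradeoff for finite spaces, and a general bound with its proof.
3. An example showing that the tradeoff cannot be improved.
4. Consequences for bound minimization, boosting and support vector machines.

## 2. The setting and earlier results

### 2.1 The setting

A sample $S$ consists of $m$ labeled examples $z=(x,y)$, drawn independently from an unknown distribution $D$ on $\mathcal X\times\{-1,1\}$. The hypothesis space $\mathcal H$ consists of functions $h:\mathcal X\to[-1,1]$. Our lower bound uses only binary hypotheses. A distribution $Q$ over $\mathcal H$ defines the *average* $f_Q(x)=E_{h\sim Q}[h(x)]$. Its margin on an example, its training margin and its true error are

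$$t_Q(z)=yf_Q(x),\qquad \theta_S(Q)=\min_{z\in S}t_Q(z),\qquad e_D(Q)=\Pr_D[t_Q(z)\le0].$$

We consider averages with positive training margin. A prior $P$ is fixed before the sample is drawn, and $\mathrm{KL}(Q)$ denotes the relative entropy of $Q$ with respect to $P$. If $|\mathcal H|=n$ and $P$ is uniform, then $\mathrm{KL}(Q)$ is $\ln n$ minus the entropy of $Q$.

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. We put $1/0=\infty$ and make the usual measurability assumptions.

### 2.2 Quantities used in the bound

The relative entropy needed to reach margin $\theta$ is

$$F(\theta)=\inf\{\mathrm{KL}(Q):\theta_S(Q)\ge\theta\}.$$

This function depends on $S$, and is convex and nondecreasing. When $F(\theta)$ is finite, the infimum is attained by a unique $Q_\theta$ (Theorem 3). This is the MREC solution, a relative of Maximum Entropy discrimination [14].

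Let $\beta_\theta\in[0,\infty]$ be the left derivative of $F$ at $\theta$. For $\theta\in(0,1]$, define the *complexity* and the *elasticity*

$$d_\theta=\frac{1+F(\theta)}{\theta^2},\qquad \kappa_\theta=\frac{\theta\beta_\theta}{1+F(\theta)}.$$

To first order, lowering the margin by one percent lowers $1+F$ by $\kappa_\theta$ percent. Both quantities are determined by the sample.

### 2.3 Earlier results

The first two theorems are quoted for comparison only.

**Theorem 1 (Averaging Bound [15])** *With probability at least $1-\delta$, for all $Q$ and all $\theta>0$,*

$$e_D(Q)\le\Pr_S[t_Q(z)\le\theta]+O\left(\sqrt{\frac{\theta^{-2}\mathrm{KL}(Q)\ln m+\ln m+\ln\delta^{-1}}{m}}\right).$$

**Theorem 2 (Larsen and Schalburg [17], separable case)** *Let $\mathcal H$ consist of $n$ binary hypotheses. With probability at least $1-\delta$, for all $Q$ and $\theta$ with $\theta_S(Q)>\theta>\sqrt{e\ln n/m}$,*

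$$e_D(Q)=O\left(\frac{\ln n}{\theta^2m}\ln\frac{\theta^2m}{\ln n}+\frac{\ln(e/\delta)}m\right).$$

Høgsgaard [12] has extended Theorem 2 to VC classes. The matching lower bounds [7, 8] exhibit one inaccurate average among those with a large margin. The lower bound for AdaBoost and its variants [13] uses an adversarial weak learner to steer the algorithm to such an average.

No learner can improve on the order $\ln n/(\theta^2m)$ in the worst case [7]. That order can be attained by majorities of classifiers trained on subsamples [16], or by online-to-batch conversion [18]. These constructions do not keep the training margin near its maximum. For large margin methods with entropy regularization, Zhang [23] gave leave-one-out bounds on the expected error. For the hard-margin support vector machine, a sharp high-probability bound is due to Hanneke and Kontorovich [11].

Our upper bounds use the following property of relative entropy.

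**Theorem 3 (Projection, Csiszár [6])** *Let $\mathcal C$ be a convex set of distributions that is closed in total variation and contains one of finite relative entropy. Then $\mathrm{KL}$ has a unique minimizer $Q'$ on $\mathcal C$, and for every $Q\in\mathcal C$ and every example $z$,*

$$\mathrm{KL}(Q)\ge \mathrm{KL}(Q')+\tfrac12\big(t_Q(z)-t_{Q'}(z)\big)^2.\tag{1}$$

Inequality (1) combines Csiszár's Pythagorean inequality with Pinsker's inequality, since $|t_Q(z)-t_{Q'}(z)|\le\|Q-Q'\|_1$.

## 3. A tight tradeoff between margin and accuracy

We begin with a finite space of $n\ge2$ hypotheses and the uniform prior. Let $\hat\gamma=\max_Q\theta_S(Q)$ be the maximum training margin. For $\gamma\in(0,1]$ and $\eta\in[0,\frac12]$, put

$$d=\frac{\ln n}{\gamma^2},\qquad L=\ln\Big(2+\min\Big\{\frac1\eta,\ \frac md,\ n\Big\}\Big).\tag{2}$$

**Theorem 4 (Special Case)** *Suppose that some average has margin at least $\gamma$ with $D$-probability one. Fix $\eta\in[0,\frac12]$ and $\delta\in(0,1)$. Among all averages with $\theta_S(Q)\ge(1-\eta)\hat\gamma$, let $Q^\eta$ have the largest entropy. With probability at least $1-\delta$,*

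$$e_D(Q^\eta)=O\left(\frac{dL+\ln\delta^{-1}}m\right).$$

For fixed $\eta>0$, this removes the logarithm of the sample size from Theorem 2. The next theorem shows that no other way of choosing among these averages has a better guarantee, even with knowledge of $D$.

**Theorem 5 (Lower Bound)** *There are constants $c,C>0$ with the following property. Let $n\ge C$, $n^{-1/40}\le\gamma\le c$, $0\le\eta\le c$ and $m\ge Cd$. There are $n$ binary hypotheses and a distribution $D$ such that:*

1. *The uniform average has margin at least $\gamma$ on the support of $D$.*
2. *With probability at least $0.9$, every $Q$ with $\theta_S(Q)\ge(1-\eta)\hat\gamma$ has $e_D(Q)\ge c\,dL/m$.*

The dependence on $\eta$ comes from a bound that holds for any prior, along the whole MREC path, with no assumption on $D$.

**Theorem 6 (Main theorem)** *Let $P$ be any prior over any $\mathcal H$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\theta\in(0,1]$ with $F(\theta)<\infty$,*

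$$e_D(Q_\theta)=O\left(\frac{d_\theta\ln\big(2+\min\{\kappa_\theta,\ m/d_\theta\}\big)+\ln\delta^{-1}}{m}\right).\tag{3}$$

We prove Theorem 6 in 3.1, Theorem 4 in 3.2 and Theorem 5 in 4.1.

### 3.1 Proof of main theorem

We add $k$ fresh examples to the sample and count the ways in which they could all be misclassified. A reduction of this kind is used in [12]. To do the counting, we describe the set of fresh examples by the rounds in which an online learner errs, as in [3]. The number of errors is bounded by an entropy argument like that of Long and Wu [19].

These steps alone would give a logarithm of $m$. The improvement comes from the order in which the examples are presented. Taking the smallest margin first makes the learner converge at rate $1/r$ after $r$ rounds, as in greedy core-set constructions [1]. Its errors must then occur early, which makes them cheap to describe.

In this subsection, $d$ and $\kappa$ are arbitrary positive integers. Say that $\theta\in(0,1]$ has *type* $(d,\kappa)$ for $S$ if $d_\theta\le d$ and at least one of the inequalities $\kappa_\theta\le\kappa$ and $m\le\kappa d$ holds.

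Fix examples $z_1,\dots,z_{m+k}$. Call a set $T$ of $k$ indices *bad* if, for the sample $S$ formed by the other $m$ examples, some $\theta$ of type $(d,\kappa)$ satisfies $t_{Q_\theta}(z_i)\le0$ for all $i\in T$.

**Lemma 7** *There are at most $\big(14(\kappa+k/d)\big)^{19d}$ bad sets.*

*Proof.* Fix a bad $T$ and a $\theta$ that witnesses this. Round $\theta$ down to a multiple $\sigma$ of $1/(64\kappa d^2)$. Since $d_\theta\le d$ implies $\theta\ge d^{-1/2}$,

$$0\le\theta-\sigma\le\frac{\theta}{64\kappa d}.\tag{4}$$

There are at most $64\kappa d^2$ possible values of $\sigma$.

*The procedure.* Let $\mathcal C_1$ be the set of all distributions over $\mathcal H$. In round $r=1,\dots,m+k$:

1. Let $Q^{(r)}$ minimize $\mathrm{KL}$ over $\mathcal C_r$.
2. Among the indices not yet selected, select the index $i$ with the smallest margin $t_{Q^{(r)}}(z_i)$, breaking ties by index. Call this margin $\mu_r$.
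3. Guess that $i\in T$ if $\mu_r<\sigma/2$, and that $i\notin T$ otherwise.
4. Learn the answer. Form $\mathcal C_{r+1}$ by adding the constraint $t_Q(z_i)\le0$ if $i\in T$, and the constraint $t_Q(z_i)\ge\sigma$ otherwise.

The distribution $Q_\theta$ satisfies every constraint, so all the minimizers exist, including a final one $Q^{(m+k+1)}$. Given $\sigma$ and the set of rounds with a wrong guess, we can replay the procedure and recover $T$. It therefore suffices to count these sets of rounds.

*There are few wrong guesses.* The quantity

$$\Delta_r=\frac{F(\theta)-\mathrm{KL}(Q^{(r)})}{\theta^2}$$

is nonincreasing in $r$ and lies in $[0,d]$. After a wrong guess, the margins of $Q^{(r)}$ and $Q^{(r+1)}$ on the selected example differ by at least $\sigma/2$. By (1) and (4),

$$\Delta_r-\Delta_{r+1}\ge\frac{\sigma^2}{8\theta^2}\ge\frac19 .$$

List the rounds with a wrong guess backwards, as $r_1>r_2>\dots>r_s$, and put $b=9d$. Then

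$$s\le b,\qquad \Delta_{r_j}\ge j/9\quad(j=1,\dots,s).\tag{5}$$

*The wrong guesses occur early.* Put $R=k+2\kappa^2b$. We claim that

$$r_j\le Rb/j.\tag{6}$$

If $m\le\kappa d$, this follows from $r_j\le m+k\le R$. Otherwise $\kappa_\theta\le\kappa$, so $\beta_\theta=\kappa_\theta d_\theta\theta\le\kappa d\theta$.

Consider a round with $\Delta_r\ge1/9$, and let $\mu=\min\{\sigma,\mu_r\}$. The average $Q^{(r)}$ has margin at least $\sigma$ on the examples of $S$ selected earlier, and at least $\mu_r$ on the rest of $S$. By the definition and convexity of $F$,

$$\mathrm{KL}(Q^{(r)})\ge F(\mu)\ge F(\theta)-\kappa d\theta\,(\theta-\mu).$$

Thus $\theta-\mu\ge\theta\Delta_r/(\kappa d)$. Subtracting (4) gives

$$\sigma-\mu\ge\frac{\theta\Delta_r}{2\kappa d}>0,$$

and in particular $\mu=\mu_r$. If the selected index is outside $T$, its margin rises to at least $\sigma$ in this round. Then (1) gives

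$$\Delta_{r+1}\le\Delta_r-\frac{\Delta_r^2}{8\kappa^2d^2},\qquad\text{and hence}\qquad \frac1{\Delta_{r+1}}\ge\frac1{\Delta_r}+\frac1{8\kappa^2d^2}.$$

By (5), every round before $r_j$ has $\Delta_r\ge1/9$, and $1/\Delta_{r_j}\le9/j$. So at most $72\kappa^2d^2/j$ of these rounds select an index outside $T$. At most $k$ select an index in $T$. Therefore $r_j\le1+k+\kappa^2b^2/j\le Rb/j$, which proves (6).

*Counting.* Give each integer $r\ge1$ the weight $p_r=bR/(R+r)^2$, and give a finite set of integers the product of its members' weights. Since $\sum_rp_r\le b$, the total weight of all finite sets is $\prod_r(1+p_r)\le e^b$.

By (6), $p_{r_j}\ge\frac b{4R}(j/b)^2$. This lower bound is less than one for all $j\le b$. Hence every set of rounds that can occur has weight at least

$$\prod_{j=1}^b\frac b{4R}\Big(\frac jb\Big)^2\ge\Big(\frac b{4e^2R}\Big)^b.$$

There are consequently at most $(4e^3R/b)^b$ such sets. With $x=\kappa+k/d$ we have $R/b\le2x^2$, so the number of bad sets is at most

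$$64\kappa d^2\,(161x^2)^{9d}\le(14x)^{19d}.\qquad\square$$

We now pass from counting to probability. Let $X$ be the supremum of $e_D(Q_\theta)$ over all $\theta$ of type $(d,\kappa)$, with $X=0$ if there is none. Draw $k$ further examples from $D$. Given $S$, their indices form a bad set with probability at least $X^k$. The $m+k$ examples are exchangeable, so if there are never more than $N$ bad sets,

$$E[X^k]\le\frac N{\binom{m+k}k}\le N\Big(\frac km\Big)^k .$$

By Markov's inequality,

$$N\le e^k\quad\text{implies}\quad\Pr[X>e^2k/m]\le e^{-k}.\tag{7}$$

Take $k=\lceil C_0d\ln(2\kappa)+\ln\delta^{-1}\rceil$. For a sufficiently large constant $C_0$, we have $19\ln(14(\kappa+v))\le v$ whenever $v\ge C_0\ln(2\kappa)$. Lemma 7 then gives $N\le e^k$. The failure probability in (7) is at most $\delta(2\kappa)^{-C_0d}$, and its sum over all $(d,\kappa)$ is at most $\delta$.

Finally, every $\theta$ in the theorem has type $(d,\kappa)$ for

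$$d=\lceil d_\theta\rceil\le2d_\theta,\qquad \kappa=1+\lfloor\min\{\kappa_\theta,m/d_\theta\}\rfloor .$$

Substituting these values in $e^2k/m$ gives (3). $\square$

### 3.2 Proof of the special case

Let $d$ again be as in (2). There are two cases, according to which term attains the minimum in $L$.

*The minimum is $1/\eta$ or $m/d$.* We have $Q^\eta=Q_\theta$ for $\theta=(1-\eta)\hat\gamma\ge\gamma/2$. Since $F(\hat\gamma)\le\ln n$, we get $d_\theta\le10d$. Convexity gives $\beta_\theta\le\ln n/(\eta\hat\gamma)$, so $\kappa_\theta d_\theta=\beta_\theta/\theta\le2d/\eta$. The function $x\ln(2+A/x)$ increases in both $x>0$ and $A\ge0$. Hence

$$d_\theta\ln\Big(2+\frac{\min\{\kappa_\theta d_\theta,m\}}{d_\theta}\Big)\le10d\,\ln\Big(2+\min\Big\{\frac1\eta,\frac md\Big\}\Big),$$

and Theorem 6 applies.

*The minimum is $n$.* We keep the guessing rule of Lemma 7 and change the order of selection. The new order is a standard search through the bases of an optimization problem, as in [20]. The resulting bound resembles Hanneke's bounds for VC classes in terms of a compression size [10].

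Fix $m+k$ examples on which some average has margin at least $\gamma$. For a nonempty set $V$ of indices, let $\hat\gamma_V\ge\gamma$ be the maximum margin on $V$, and let $Q_V^\eta$ be the output of the rule on $V$. Each of the two families

$$\{Q:t_Q(z_i)>\hat\gamma_V\},\qquad\{Q:t_Q(z_i)\ge(1-\eta)\hat\gamma_V,\ \mathrm{KL}(Q)<\mathrm{KL}(Q^\eta_V)\}\qquad(i\in V)$$

consists of convex subsets of an $(n-1)$-dimensional simplex and has empty intersection. By Helly's theorem, each has a subfamily of at most $n$ sets with empty intersection. Fix such subfamilies, and let $B(V)$ be the set of their indices, so that $|B(V)|\le2n$. Any index set between $B(V)$ and $V$ has the same maximum margin and the same minimum relative entropy as $V$. By uniqueness, it has the same output.

Now call a set $T$ of $k$ indices bad if the output on its complement has margin at most zero on all of $T$. Suppose that $V$ strictly contains the complement of a bad $T$. Then $B(V)$ meets $T$. Otherwise the output on the complement would be $Q^\eta_V$, which has positive margin on all of $V$.

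We can therefore find $T$ in at most $k$ phases. In each phase, let $V$ consist of all indices not yet known to lie in $T$, and select the members of $B(V)$ in turn. This takes at most $2nk$ rounds. Perform steps 1, 3 and 4 of the procedure with $\sigma=\gamma/2$, where $\mu_r$ is the current margin of the selected example.

The output on the complement of $T$ satisfies every constraint. Each wrong guess raises the minimum relative entropy by at least $\gamma^2/32$, so there are at most $b=\lceil32d\rceil$ wrong guesses. Their rounds determine $T$. The number of bad sets is thus at most

$$\sum_{s\le b}\binom{2nk}s\le\big(e(1+2nk/b)\big)^b .$$

This is at most $e^k$ for $k=\lceil C_0d\ln n+\ln\delta^{-1}\rceil$ and a sufficiently large constant $C_0$. The argument for (7), with $X=e_D(Q^\eta)$, completes the proof. $\square$

## 4. Implications

We first give the example that proves Theorem 5, and then apply the results to specific algorithms.

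### 4.1 Example

As in the toy problem of [15], all hypotheses will be equally accurate, and the uniform average will be the right answer. Here, however, the input space is finite and every hypothesis has the same total margin over it. Raising the margin on the sampled points therefore lowers it on the others. The use of rarely missed points to produce a logarithm follows [7, 13].

*Construction.* Put

$$w=\Big\lfloor\min\Big\{\frac1{100\eta},\sqrt{\frac md},\ n^{1/40}\Big\}\Big\rfloor,\qquad j=\Big\lfloor\frac d{800}\Big\rfloor,\qquad u=jw.$$

By the choice of $c$ and $C$, we may assume that $n$, $w$, $j\gamma$ and $1/\gamma$ exceed any given constant. Then $L=O(\ln w)$, $d\le1600j$ and $u+1\le n^{1/8}$.

Let $\mathcal X=\{0,1,\dots,u\}$, with all labels $+1$. Each point of $[u]=\{1,\dots,u\}$ has probability $p$, where $(1-p)^m=1/w$. Thus

$$\frac{\ln w}{2m}\le p\le\frac{\ln w}m,\qquad up\le\frac{dw^2}m\le1.$$

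The remaining probability goes to the point $0$, where every hypothesis equals $+1$.

Choose $\gamma_0\in[2\gamma,3\gamma]$ so that $u(1+\gamma_0)/2$ is an integer. Let $P_0$ be uniform over the sign vectors on $[u]$ with mean $\gamma_0$, and draw the $n$ hypotheses independently from $P_0$. (Repeated hypotheses can be made distinct on extra points of probability zero.) Every average then satisfies

$$\sum_{x\in[u]}f_Q(x)=u\gamma_0.\tag{8}$$

By Hoeffding's inequality, the uniform average has margin at least $\gamma$ on all of $\mathcal X$ with probability at least $1-ue^{-n\gamma^2/2}\ge0.99$.

Let $M\subseteq[u]$ be the set of points missing from $S$. For any fixed $G\subseteq[u]$,

$$\Pr[G\subseteq M]=(1-|G|p)^m\le w^{-|G|}.\tag{9}$$

So $|M|$ has mean $j$ and variance at most $j$. With probability at least $0.99$ we have $j/2\le|M|\le2j$, which we assume in the next two steps.

*The maximum margin exceeds $\gamma_0$.* Condition on $S$. Choose $a\in[\gamma,2\gamma]$ so that $|M|(1-a)/2$ is an integer. Let $A$ be the set of vectors in the support of $P_0$ whose mean on $M$ is $-a$. Their mean $\gamma_1$ on $[u]\setminus M$ satisfies

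$$(u-|M|)\gamma_1=u\gamma_0+a|M|.\tag{10}$$

Hence $\gamma_1-\gamma_0=(\gamma_0+a)|M|/(u-|M|)$, and $\gamma_0<\gamma_1\le4\gamma$.

The average of $N$ independent signs of mean $\gamma_0$ takes any attainable value $\mu$ with probability at least

$$\frac1{N+1}\exp\Big(-\frac{N(\mu-\gamma_0)^2}{1-\gamma_0^2}\Big).$$

This is the lower bound for a type class [5], with relative entropy bounded by the $\chi^2$ divergence. The distribution $P_0$ is that of such signs conditioned on their sum. Applying the estimate to $M$ and to its complement gives

$$P_0(A)\ge\frac1{(u+1)^{2}}\exp\Big(-\frac{2|M|(\gamma_0+a)^2}{1-\gamma_0^2}\Big)\ge n^{-1/4}e^{-200j\gamma^2}\ge n^{-1/2}.$$

With probability at least $0.99$, at least $\sqrt n/2$ of the hypotheses lie in $A$. Given which ones do, they are independent and uniform on $A$, with expectation $\gamma_1$ at each point of $[u]\setminus M$. Put $\epsilon=\gamma/(10w)\ge n^{-1/20}/10$. Their uniform average is at least $\gamma_1-\epsilon$ at all these points, except with probability $ue^{-\sqrt n\epsilon^2/4}\le0.01$. In that case $\hat\gamma\ge\gamma_1-\epsilon$.

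*A nearly maximal margin creates a deficit.* Let $Q$ be any average with $\theta_S(Q)\ge(1-\eta)\hat\gamma$. Then

$$\theta_S(Q)\ge\gamma_1-\epsilon-4\eta\gamma\ge\gamma_1-\frac\gamma{4w}>0 .$$

By (8) and (10),

$$\sum_{x\in M}f_Q(x)\le-a|M|+\frac{u\gamma}{4w}\le-\frac{\gamma j}4.\tag{11}$$

*The deficit cannot be placed on a few points.* Fix any $\mathcal H$ of size $n$, and let $l_0\ge10$ be a sufficiently large constant. We claim that, with probability at least $0.99$ over $S$, every $Q$ with $\theta_S(Q)\ge0$ satisfies

$$\big|\{x\in[u]:f_Q(x)\le-2^l\gamma\}\big|<3^{-l}j\qquad\text{for all integers }l\ge l_0.\tag{12}$$

Fix $l$, and write $\tau=2^l\gamma$ and $b=3^{-l}j$. We may assume $\tau\le1$. Suppose that $Q$ violates (12) at $l$. Following [22], let $g$ be the average of

$$N=\lceil8\tau^{-2}\ln(4u/b)\rceil$$

independent draws from $Q$, and let $G=\{x\in[u]:g(x)\le-\tau/2\}$.

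Call a point of $[u]$ *exceptional* if it has $f_Q\le-\tau$ and lies outside $G$, or if it is sampled and lies in $G$. By Hoeffding's inequality, each point is exceptional with probability at most $e^{-N\tau^2/8}\le b/(4u)$. So some $g$ has at most $b/4$ exceptional points. For this $g$, we have $|G|\ge3b/4$, and at least half of $G$ lies in $M$.

There are at most $n^N$ possible sets $G$, and their list does not depend on $S$. By (9), a fixed set of size at least $3b/4$ has at least half its points in $M$ with probability at most

$$2^{|G|}w^{-|G|/2}\le w^{-|G|/3}\le w^{-b/4}.$$

Moreover, for $l_0$ large enough,

$$N\ln n\le9\cdot4^{-l}d\ln(4w3^l)\le28800\,l\,(3/4)^l\,b\ln w\le\frac b8\ln w .$$

A violation at $l$ thus has probability at most $n^Nw^{-b/4}\le1/n$. At most $\log_2n$ values of $l$ have $\tau\le1$, so the claim follows.

*Conclusion.* All the events above hold together with probability at least $0.9$ over $\mathcal H$ and $S$. Fix an $\mathcal H$ for which they hold with probability at least $0.9$ over $S$. Its uniform average has margin at least $\gamma$.

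By (12), the points with $f_Q\le-2^{l_0}\gamma$ account for a deficit of at most

$$\sum_{l\ge l_0}2^{l+1}\gamma\,3^{-l}j=6(2/3)^{l_0}\gamma j\le\frac{\gamma j}8.$$

By (11), the other points with negative margin account for at least $\gamma j/8$. Each contributes less than $2^{l_0}\gamma$, so there are at least $2^{-l_0}j/8$ of them. Therefore

$$e_D(Q)\ge\frac{2^{-l_0}j}8\cdot\frac{\ln w}{2m}=\Omega\Big(\frac{dL}m\Big).\qquad\square$$

### 4.2 Minimizing the averaging bound

Theorem 1 suggests a rule with no parameter to tune: minimize relative entropy divided by squared margin. This rule automatically stops at a point of small elasticity.

**Corollary 8** *Let $P$ be any prior. With probability at least $1-\delta$, every $\hat Q$ that attains a finite minimum*

$$\hat d=\min_{Q:\ \theta_S(Q)>0}\frac{1+\mathrm{KL}(Q)}{\theta_S(Q)^2}$$

*satisfies*

$$e_D(\hat Q)=O\Big(\frac{\hat d+\ln\delta^{-1}}m\Big).$$

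*Proof.* Let $\theta=\theta_S(\hat Q)$. Minimality implies $\hat Q=Q_\theta$ and $d_\theta=\hat d$. It also implies $1+F(s)\ge\hat ds^2$ for $0<s<\theta$, so

$$F(\theta)-F(s)\le\hat d(\theta^2-s^2).$$

Hence $\beta_\theta\le2\hat d\theta$, which says that $\kappa_\theta\le2$. Now apply Theorem 6. $\square$

In the finite case $\hat d\le(1+\ln n)/\hat\gamma^2$, so the rule attains the optimal order $\ln n/(\gamma^2m)$. If $\mathrm{KL}(Q)$ is replaced by $\ln n$, the same rule becomes margin maximization, which loses the factor $L$. The entropy term of [15] thus improves the worst-case rate of the resulting algorithm. In the example of 4.1 we have $\hat d\le\gamma^{-2}$, and at constant confidence the advantage over every maximum margin average is a factor $\Omega(L\ln n)$.

### 4.3 Boosting and support vector machines

Linear programming boosters [9] aim at the margin $\hat\gamma$. Given a base learner that returns the best hypothesis, AdaBoost$^*_\nu$ [21] guarantees $\hat\gamma-\nu$. Theorem 5 applies to any algorithm that attains these margins, with $\eta=0$ and $\eta=\nu/\gamma$ respectively, as long as $\eta\le c$. No change of tie-breaking, base learner or resampling scheme avoids the loss while the output is an average with the same margin guarantee.

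Why is margin maximization harmless for support vector machines? The proof of Theorem 6 uses only that margins are linear in the predictor, and that the penalty is nonnegative and convex, with minimizers satisfying (1). Consider linear classifiers $x\mapsto\langle v,x\rangle$ in finite dimension, with $1<p\le2$ and $\|x\|_{p/(p-1)}\le1$. The penalty $\|v\|_p^2/(2(p-1))$ is $1$-strongly convex for $\|\cdot\|_p$ [2], so it has these properties.

For this penalty $F(\theta)=\theta^2F(1)$ when $\theta\ge0$, and the elasticity is at most $2$. Taking $\theta=1$ shows that the classifier with the largest $\ell_p$-normalized margin $\hat\gamma_p>0$ has error

$$O\left(\frac1{(p-1)\hat\gamma_p^2\,m}+\frac{\ln\delta^{-1}}m\right)$$

with probability at least $1-\delta$. At $p=2$ this recovers the rate of Hanneke and Kontorovich [11]. For these penalties, changing the target margin only rescales the solution. The weights of an average must sum to one, so its elasticity can become very large near the maximum margin.

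## 5. Conclusion and Future Work

Insisting on a fraction $1-\eta$ of the maximum margin multiplies the worst-case error by $\ln(1/\eta)$, until the sample size or the number of hypotheses caps the loss. Maximum entropy is an optimal way to use the remaining freedom, and minimizing the complexity term of the averaging bound finds a safe margin automatically. Several questions remain open:

1. Our results concern separable samples. What is the corresponding tradeoff when a fraction of the examples may violate the margin?
2. Theorem 5 assumes $\gamma\ge n^{-1/40}$. What is the answer as $\gamma$ approaches $n^{-1/2}$?
3. Our constants are large. Can the counting argument be sharpened into a numerically useful certificate?
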